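\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[letterpaper, total={6.5in, 9in]}{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\mathbf{e}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\par\nopagebreak\noindent}

\begin{document}

\begin{center}
{\Large \bf Promotion Time Cure Model with Outcome-Dependent Follow-Up:\\[3pt]
Cure Rates from Failure Records Alone}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Estimates of a cure rate normally rest on assumptions about how cured subjects are followed, or on a threshold for declaring them cured. We show that neither is needed in the promotion time cure model with a nonparametric covariate effect and a parametric baseline. The probability that a failure is recorded may be an arbitrary unknown function of the failure time, provided that it does not otherwise depend on the covariate. If the covariate has any effect, the cure rate curve is identified without using any censoring time or cure label. We construct an efficient root-$n$ estimator of the baseline parameter, and a local polynomial estimator of the curve that loses nothing, to first order, from not knowing the recording mechanism. We also find the exact minimax rate for the curve in terms of the size $\delta$ and smoothness $s$ of the covariate effect. The rate has three regimes. Consistent estimation is possible if and only if $\delta n^{2s/(4s+1)}\to\infty$, which includes effects below the nonparametric estimation error.
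\end{abstract}

\section{Introduction}

A cure rate is usually read from the subjects who do not fail: the survival curve flattens, and its final height is reported. This reading supposes that cured and uncured subjects are followed in the same way. In practice, patients who feel well may stop attending the clinic, patients who deteriorate may withdraw, and some relapses are never reported. We study this difficulty in the Yakovlev promotion time (YPT) cure model (Yakovlev and Tsodikov (1996); Chen et al.\ (1999); Zeng et al.\ (2006); Portier et al.\ (2017)),
\begin{equation}
S_T(t|x)=\exp\{-\theta(x)F(t)\},\qquad \theta(x)=\exp\{m(x)\}.
\label{model}
\end{equation}
Here $F$ is a distribution function, cured subjects have $T=\infty$, and the cure rate is $\exp\{-\theta(x)\}$. Chen and Du (2018) estimate $m$ by splines. Lin and Huang (2019) use local polynomials together with a parametric baseline $F=F_\gamma$, and theirs is the model we consider.

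Three different treatments of cured subjects appear in Lin and Huang (2019). Their local likelihood assumes independent censoring, so cured subjects are censored like the others. In their simulations, and in their conditional likelihood for $\gamma$, cured subjects are never censored. In their data analysis, all subjects followed beyond a threshold are declared cured. The choice matters. Their fitted cure rates move with the threshold, and under the second scheme the local likelihood is inconsistent (Section 3). This suggests a question: \emph{can the cure rate be estimated with no assumption on how the cured are followed, and if so, how accurately?}

Let $\Delta=1$ if a subject's failure is recorded. Our only assumption on follow-up is
\begin{equation}
P(\Delta=1\mid T,X)=w(T),\qquad w(\infty)=0,
\label{record}
\end{equation}
where $w$ is an unknown measurable function. Condition (\ref{record}) holds whenever the censoring time $C$ is independent of $X$ given $T$, however strongly $C$ depends on $T$. It permits unreported failures and a finite study period, and it places no restriction on the censoring of cured subjects. It covers all three schemes above when the censoring of uncured subjects does not involve $X$.

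The answer is affirmative as soon as $m$ is not constant. The densities of recorded failures at two covariate values are in the proportion
\begin{equation}
\frac{\theta(x)}{\theta(x')}\exp\big[-\{\theta(x)-\theta(x')\}F(t)\big],
\label{ratio}
\end{equation}
which is free of $w$. This function of $t$ reveals both the ratio and the difference of $\theta(x)$ and $\theta(x')$, and two unequal numbers are determined by their ratio and difference. We turn this observation into efficient estimators, and determine exactly how the attainable rate deteriorates as the covariate effect vanishes.

Earlier cure models with dependent censoring put a structure on the dependence, for example a parametric copula (Othus et al.\ (2009); Delhelle and Van Keilegom (2024); Delhelle et al.\ (2026)). The use of covariates to identify dependent risks goes back to Heckman and Honor\'e (1989); Tedesco (2026) gives a recent treatment for Archimedean copulas. Condition (\ref{record}) is the shadow variable assumption of the missing data literature, where the closest work is found. Tang et al.\ (2003), Zhao and Shao (2015), and Zhao and Ma (2022) leave $w$ unspecified but take a parametric regression model. Our efficient score extends that of Zhao and Ma (2022) to an unknown function $m$. The nonparametric identification result of d'Haultfoeuille (2010) requires $w(T)>0$ almost surely, which fails here for every cured subject. B\"ucker (2026) studies a shadow variable whose relevance, measured by a scalar, tends to zero. We know of no earlier identification, efficiency, or minimax result for a nonparametric cure rate under (\ref{record}).

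Section 2 contains the identification result (Theorem 1), the algorithm, its limit laws (Theorems 2 and 3), and the minimax rate (Theorem 4). Section 3 works out an example and Section 4 discusses limitations. The conditions and all proofs are in the Appendix.

\section{Methodology}
\subsection{Identification}

We observe $n$ independent copies of $(X,\Delta,Y)$, with $X\in[0,1]$ and $Y=T$ when $\Delta=1$. When $\Delta=0$, the entry $Y$ may be a censoring time, a label $\infty$, or anything else. Its conditional law is unrestricted, so it carries no information and is never used. In particular, setting a cure threshold at or beyond the largest recorded failure time has no effect on our estimators.

Put $\nu(dt)=w(t)\,dF(t)$ and $\rho(t,x)=\theta(x)\exp\{-\theta(x)F(t)\}$. By (\ref{model}) and (\ref{record}),
\[
H(t,x)=P(\Delta=1,\,Y\le t\mid X=x)=\int_0^t\rho(y,x)\,\nu(dy).
\]
We write $\pi(x)=H(\infty,x)$ and identify a measure with its distribution function. Then
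\begin{equation}
\int_0^t\theta(x)^{-1}e^{\theta(x)F(y)}H(dy,x)=\nu(t)\qquad\mbox{for every }x.
\label{key}
\end{equation}
This identity takes the place of the formula $\theta(x)=E(\Delta|X=x)/E\{F(Y)|X=x\}$ in Lemma 1 of Lin and Huang (2019).

\begin{theorem}
Assume (\ref{model}), (\ref{record}), and conditions (A3) and (A4) in the Appendix, and let $m$ range over continuous functions.

(a) Let $F$ range over all continuous distribution functions. If $m$ is not constant, the law of the data determines $S_T(t|x)$ for all $x$ and all $t$ in the support of $\nu$.

(b) Let $F$ range over a family satisfying (A1). If $m$ is not constant, the law of the data determines $\gamma$, $m$, and (almost everywhere) $w$, and hence the cure rate curve.

(c) If $m$ is constant and $\sup w<1$, the cure rate is not identified, even when $F$ is known.
\end{theorem}

Part (a) shows that identification does not come from the parametric form of $F$. That form is needed only to extrapolate beyond the recorded failures, as it is under independent censoring.

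\subsection{Estimation}

Write $\dot F=\partial F_\gamma/\partial\gamma$, with $\gamma\in\mathbb R^q$. Perturbing $m$, $\log d\nu$, and $\gamma$ in the directions $a(x)$, $b(t)$, and $c$ changes the log density of a recorded failure by
\[
g_{a,b,c}(t,x)=a(x)\{1-\theta(x)F(t)\}+b(t)-\theta(x)c^T\dot F(t).
\]
For a function $g(t,x)$ and a covariate distribution $Q$, define
\[
Ug=g+\frac{\int g\rho\,d\nu}{1-\pi},\qquad
\langle g,g'\rangle=\iint (Ug)\,g'\rho\,d\nu\,dQ.
\]
The score corresponding to $g$ is
\begin{equation}
\Delta g(Y,X)-(1-\Delta)\frac{\int g\rho\,d\nu}{1-\pi}
=\Delta\, Ug(Y,X)-E\{\Delta\, Ug(Y,X)\mid X\},
\label{score}
\end{equation}
and $\langle\cdot,\cdot\rangle$ is the covariance of such scores. If $\gamma$ and $w$ were known, the Fisher information for $m(x)$ in one observation would be
\begin{equation}
J(x)=\int(1-\theta F)^2\rho\,d\nu+\frac{\{\int(1-\theta F)\rho\,d\nu\}^2}{1-\pi}.
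\label{J}
\end{equation}
Put $v=U(1-\theta F)/J$.

To estimate a global quantity $\int\phi\,d\nu+\be^T\gamma$, we look for a weight $u=Ug_{a,b,c}$ such that, for all $t$ and $x$,
\begin{equation}
\int u\rho\,dQ=\phi(t),\qquad
\int u(1-\theta F)\rho\,d\nu=0,\qquad
-\iint u\theta\dot F\rho\,d\nu\,dQ=\be.
\label{system}
\end{equation}
For functions of $t\in[0,\infty]$, let $\|\cdot\|$ be the supremum norm and $\|\cdot\|_V$ the supremum norm plus the total variation. The sets $\Gamma$ and $M$ below are the parameter ranges in conditions (A), and $\Theta=\exp(M)$.

\begin{lemma}
Assume (A1), let $\gamma\in\Gamma$, and let $m$ take values in $M$. Let $\nu$ be a measure such that, for some $\lambda>0$, the Gram matrix of $(1,F,\dot F)$ in $L^2(\nu)$ has eigenvalues at least $\lambda$, and $\int\vartheta e^{-\vartheta F}d\nu\le1-\lambda$ for $\vartheta\in\Theta$. Then
\begin{equation}
\var_Q(\theta)\Big(\int a^2dQ+\int b^2d\nu+|c|^2\Big)\le C_\lambda\langle g_{a,b,c},g_{a,b,c}\rangle.
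\label{coercive}
\end{equation}
If also $\var_Q(\theta)\ge\lambda$ and $\phi$ is continuous with $\|\phi\|_V<\infty$, then (\ref{system}) has a unique solution. It is linear in $(\phi,\be)$, and $\sup_x\|u(\cdot,x)\|_V\le C_\lambda(\|\phi\|_V+|\be|)$.
\end{lemma}

Thus the problem is well posed, although both $m$ and $w$ are unknown functions. Let $s>1/2$ be the smoothness of $m$, and take $n$ even. The algorithm is as follows.

\begin{itemize}
\item[1.] Split the sample into two halves, and divide $[0,1]$ into $k_0=\lceil(n/\log n)^{1/(2s+1)}\rceil$ equal intervals. Using the first half, regress $\Delta_iI(Y_i\le t)$ on a polynomial in $X_i$ of degree $\lceil s\rceil-1$ within each interval. Call the fit $\hat H(t,x)$.

\item[2.] At each grid point $x=j/n$, choose $(\vartheta_0,\vartheta_1,\gamma')\in\Theta^2\times\Gamma$ to minimize
\begin{equation}
\Big\|\int_0^\cdot\vartheta_0^{-1}e^{\vartheta_0F_{\gamma'}(y)}\hat H(dy,0)
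-\int_0^\cdot\vartheta_1^{-1}e^{\vartheta_1F_{\gamma'}(y)}\hat H(dy,x)\Big\|.
\label{pilot}
\end{equation}
Set $\tilde d(x)=\log(\vartheta_1/\vartheta_0)$, held constant between grid points. Take $\vartheta_0$ and $\gamma'$ from the grid point where $|\tilde d|$ is largest, and set $\tilde\gamma=\gamma'$ and $\tilde m=\log\vartheta_0+\tilde d$, truncated to $M$. Let $\tilde\nu$ put mass $1/\sum_j\tilde\rho(Y_i,X_j)$ at each recorded failure $Y_i$, with $i$ and $j$ in the first half.

\item[3.] Let $\tilde Q$ be the empirical covariate distribution of the second half. A tilde denotes evaluation at $(\tilde\gamma,\tilde m,\tilde\nu,\tilde Q)$, where (\ref{system}) reduces to a finite linear system. Let $\Psi(\phi,\be)$ be the average of $\Delta_i\tilde u(Y_i,X_i)$ over the second half.

\item[4.] With $\be_j$ the $j$th unit vector, set $\hat\gamma_j=\tilde\gamma_j+\Psi(0,\be_j)$. For $i$ in the second half, put $\phi_i=\tilde v(\cdot,X_i)\tilde\rho(\cdot,X_i)$ and
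\[
Z_i=\tilde m(X_i)+\Delta_i\tilde v(Y_i,X_i)
-\Psi\Big(\phi_i,\,-\tilde\theta(X_i)\int\phi_i\dot F_{\tilde\gamma}\,d\tilde\nu\Big).
\]

\item[5.] Repeat with the halves exchanged, and average the two values of $\hat\gamma$. Let $\hat m(x)$ be the ordinary local polynomial regression of $Z_1,\dots,Z_n$ on $X_1,\dots,X_n$, with order $p$, kernel $K$, and bandwidth $h$.
\end{itemize}

Steps 3 and 4 are well defined with probability tending to one; otherwise the corrections are set to zero. The function $w$ is never smoothed.

\subsection{Asymptotic Properties}

Let $Q$ be the law of $X$, and define the symmetric matrix $\mathcal I$ by $c^T\mathcal Ic=\min_{a,b}\langle g_{a,b,c},g_{a,b,c}\rangle$.

\begin{theorem}
Assume (\ref{model}), (\ref{record}), and conditions (A), with $m$ not constant. Then
\[
\sqrt n(\hat\gamma-\gamma)\to N(0,\mathcal I^{-1})\quad\mbox{in distribution}.
\]
The eigenvalues of $\mathcal I$ lie between two positive multiples of $\var\{m(X)\}$, with constants not depending on $m$. If $\gamma$ is interior to $\Gamma$ and $m$ satisfies the constraints in (A2) strictly, then $\hat\gamma$ is regular and semiparametrically efficient.
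\end{theorem}

\begin{theorem}
Assume (\ref{model}), (\ref{record}), and conditions (A), with $m$ not constant. Let $m$ have $p+1$ continuous derivatives near $x\in(0,1)$, and let $h\to0$, $nh\to\infty$, and $nh^{2p+3}=O(1)$. Then, with $K^*$ the equivalent kernel of the local polynomial fit,
\[
\sqrt{nh}\Big\{\hat m(x)-m(x)-\frac{m^{(p+1)}(x)}{(p+1)!}h^{p+1}\int y^{p+1}K^*(y)\,dy\Big\}
\to N\Big(0,\frac{\int K^*(y)^2dy}{f_X(x)J(x)}\Big)
\]
in distribution.
\end{theorem}

The bias is the same as in Theorem 2 of Lin and Huang (2019). The variance involves only the information (\ref{J}) available when $\gamma$ and $w$ are known. The limit law of the estimated cure rate $\exp\{-e^{\hat m(x)}\}$ follows by the delta method.

These two theorems hold $m$ fixed, and Theorem 1(c) shows that they cannot hold uniformly near a constant $m$. To describe the transition, fix the quantities in conditions (A), a number $w_0\in(0,1)$, and times $0<t_1<t_2<\infty$. Let $\mathcal P(\delta)$ consist of all $(\gamma,m,w)$ such that
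\[
\gamma\in\Gamma,\qquad m\mbox{ satisfies (A2)},\qquad w\ge w_0\mbox{ on }[t_1,t_2],\qquad \sd\{m(X)\}\ge\delta.
\]

\begin{theorem}
Assume (\ref{model}), (\ref{record}), (A1), and (A3). There is $\delta_0>0$ such that, for every sequence $\delta=\delta_n\in(0,\delta_0]$, the minimax rate for the cure rate curve over $\mathcal P(\delta)$ is
\begin{equation}
R_n=\min\Big\{1,\ \Big(\frac{\log n}{n}\Big)^{s/(2s+1)}+\frac1{\sqrt n\,\delta}+\frac1{n\,\delta^{2+1/(2s)}}\Big\}.
\label{rate}
\end{equation}
More precisely, write $\mathrm{err}(\hat\theta)=\sup_x|e^{-\hat\theta(x)}-e^{-\theta(x)}|$.

(a) Some estimator satisfies $\mathrm{err}(\hat\theta)=O_P(R_n)$ uniformly over $\mathcal P(\delta)$.

(b) For some $\eta>0$, $\liminf_n\inf_{\hat\theta}\sup_{\mathcal P(\delta)}P\{\mathrm{err}(\hat\theta)\ge\eta R_n\}>0$.
\end{theorem}

The first term in (\ref{rate}) is the rate when $\gamma$ and $w$ are known. The second is the cost of a weak covariate effect of known shape, and the third is the cost of not knowing the shape. For twice differentiable $m$, the regimes are as follows, with logarithms omitted.
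\[
\begin{array}{c|cccc}
\delta & \le n^{-4/9} & n^{-4/9}\mbox{ to }n^{-2/5} & n^{-2/5}\mbox{ to }n^{-1/10} & \ge n^{-1/10}\\ \hline
R_n & 1 & n^{-1}\delta^{-9/4} & n^{-1/2}\delta^{-1} & n^{-2/5}
\end{array}
\]
In general $R_n\to0$ if and only if $\delta n^{2s/(4s+1)}\to\infty$. This is the usual boundary for \emph{detecting} a signal of smoothness $s$ (Ingster and Suslina (2003)). It lies below the rate $n^{-s/(2s+1)}$ for estimating the signal. A covariate effect can therefore be too small for its shape to be recovered and still reveal the level of the cure rate.

\section{An Analytic Example}

Let $C$ be independent of $(T,X)$, so that $w(t)=P(C>t)$. We compare two schemes that share this $w$. Our estimators have the same distribution under both.

\smallskip\noindent{\bf Scheme 1: cured subjects are censored like the others.}
The score $\Delta-\theta F(Y)$ used by Lin and Huang (2019) is then valid and has conditional variance $\pi(x)$. Its conditional expectation given the failure record and $X$ is our score for $m(x)$. The variance decomposition gives
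\[
J(x)=\pi(x)-\{1-\pi(x)\}\theta(x)^2\var\{F(Y)\mid\Delta=0,X=x\}.
\]
The efficiency of $\hat m(x)$ relative to local likelihood with known $\gamma$ is $J/\pi$. It equals one when all subjects have the same length of follow-up.

\smallskip\noindent{\bf Scheme 2: cured subjects are never censored.}
Now $E\{F(Y)|X=x\}$ is larger by $e^{-\theta}E\{1-F(C)\}$, while $\pi$ is unchanged. The target $E(\Delta|X=x)/E\{F(Y)|X=x\}$ of the local likelihood becomes
\[
\theta^*=\frac{\theta}{1+\theta e^{-\theta}E\{1-F(C)\}/\pi}.
\]
The cure rate is therefore overstated, even with $\gamma$ known and a vanishing bandwidth.

Table 1 evaluates these formulas for Example 3 of Lin and Huang (2019), whose data follow Scheme 2 with $F(t)=1-e^{-7t}$ and $C$ uniform on $(0,0.4)$.

\begin{table}[h]
\centering
\caption{Asymptotic bias from trusting the censoring times, and cost of ignoring them}
\begin{tabular}{cccc}
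\toprule
$\theta(x)$ & true cure rate & $e^{-\theta^*}$ (Scheme 2) & $J/\pi$ (Scheme 1)\\
\midrule
1 & 0.368 & 0.453 & 0.91\\
2 & 0.135 & 0.171 & 0.85\\
4 & 0.018 & 0.020 & 0.82\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

In the YPT model, the subjects who fail determine the proportion who never will. High-risk subjects are depleted first, and the speed of this depletion fixes the absolute level of risk. The follow-up of the cured can therefore be left unspecified, at the price given in Theorem 4.

Condition (\ref{record}) neither implies nor follows from conditional independence of $T$ and $C$ given $X$. It allows follow-up to depend on the outcome, but it does not allow the recording of a failure to depend directly on the covariate. The argument also relies on the proportional hazards form of (\ref{model}), through (\ref{ratio}). Our results are asymptotic, and the term $1/(\sqrt n\delta)$ may be substantial in small studies. The estimator in Theorem 4(a) uses $s$ and $\delta$, and we have not studied adaptation to them.

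\section{Appendix}

\noindent{\bf Conditions (A):}
\begin{enumerate}
\item[(A1)] The set $\Gamma\subset\mathbb R^q$ is compact and convex. For $\gamma$ in a neighborhood of $\Gamma$, $F_\gamma$ is a distribution function on $(0,\infty)$ with a positive density, and the family is differentiable in quadratic mean. The map $\gamma\mapsto F_\gamma$ is one-to-one and twice continuously differentiable in $\|\cdot\|_V$. The components of $\dot F_\gamma$ are linearly independent, and they and $F_\gamma$ are real analytic in $t>0$.
\item[(A2)] The function $m$ takes values in a known compact interval $M$ of length $|M|>0$. For some $s>1/2$ and $\ell=\lceil s\rceil-1$, $|m^{(\ell)}(x)-m^{(\ell)}(x')|\le L|x-x'|^{s-\ell}$.
\item[(A3)] The covariate has a continuous positive density $f_X$ on $[0,1]$.
\item[(A4)] The function $w$ is positive on a set of positive Lebesgue measure.
\item[(A5)] The kernel $K$ is a bounded, compactly supported probability density.
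\end{enumerate}
The exponential, Weibull, gamma, and lognormal families satisfy (A1). We write $\lesssim$ for inequality up to a constant, $\osc(m)=\sup m-\inf m$, and $r_n=(\log n/n)^{s/(2s+1)}$. Since $s>1/2$, we have $r_n^2=o(n^{-1/2})$.

\pf{Proof of Theorem 1}
(a) Suppose $(\theta,F,\nu)$ and $(\theta',F',\nu')$ give the same law. By continuity they give the same $H(\cdot,x)$ for every $x$. Hence $\nu$ and $\nu'$ are equivalent, and for $t$ in their support
\begin{equation}
\log\{\theta'(x)/\theta(x)\}-\theta'(x)F'(t)+\theta(x)F(t)\quad\mbox{does not depend on }x.
\label{free}
\end{equation}
Differencing in both arguments gives
\[
\{\theta'(x)-\theta'(x_0)\}\{F'(t)-F'(t_0)\}=\{\theta(x)-\theta(x_0)\}\{F(t)-F(t_0)\}.
\]
Neither factor on the right vanishes identically, because $m$ is not constant and $0\ne\nu\ll dF$. Thus $\theta'=\alpha\theta+\beta$, and $F'=F/\alpha+\kappa$ on the support, for constants $\alpha>0$, $\beta$, and $\kappa$.

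By (\ref{free}), $\log(\alpha+\beta/\vartheta)-\alpha\kappa\vartheta$ is constant for $\vartheta$ in the range of $\theta$, which is an interval. Its second derivative is $\vartheta^{-2}-\alpha^2(\alpha\vartheta+\beta)^{-2}$. Therefore $\beta=0$, and then $\kappa=0$, so that $\theta'F'=\theta F$ on the support.

(b) By analyticity, $F'=F/\alpha$ on $(0,\infty)$. Letting $t\to\infty$ gives $\alpha=1$. Hence $\gamma$ and $\theta$ are determined, and (\ref{key}) determines $\nu$ and $w$.

(c) For a constant $\theta'$ near $\theta$, the function $w'=w\theta e^{-\theta F}/(\theta'e^{-\theta'F})$ takes values in $[0,1]$, and $(\theta',F,w')$ gives the same $H$. \hfill$\square$

\pf{Proof of Lemma 1}
Write $g=g_{a,b,c}$. The function $\rho$ is bounded below. Centering $g$ in $x$ removes $b$, so the assumption on the Gram matrix gives
\[
\langle g,g\rangle\gtrsim\iint g^2d\nu\,dQ\ge\int\var_Q\{g(t,\cdot)\}\,\nu(dt)
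\gtrsim\var_Q(a)+\var_Q(a\theta)+|c|^2\var_Q(\theta).
\]
With $\bar a=\int a\,dQ$, the identity $\bar a\theta=a\theta-(a-\bar a)\theta$ yields $|\bar a|\sd_Q(\theta)\lesssim\sd_Q(a\theta)+\sd_Q(a)$. This proves (\ref{coercive}) for $a$ and $c$. The bound for $b$ follows from $b=g-g_{a,0,c}$.

Now let $\var_Q(\theta)\ge\lambda$. Then $\langle\cdot,\cdot\rangle$ defines an equivalent inner product on $L^2(Q)\times L^2(\nu)\times\mathbb R^q$. By the Riesz theorem there is a unique $g^*=g_{a,b,c}$ with
\begin{equation}
\langle g^*,g_{a',b',c'}\rangle=\int\phi b'd\nu+\be^Tc'\qquad\mbox{for all }(a',b',c'),
\label{riesz}
\end{equation}
and the norm of $(a,b,c)$ is $\lesssim\|\phi\|+|\be|$. Equation (\ref{riesz}) says that $u=Ug^*$ satisfies (\ref{system}) for $\nu$-almost all $t$ and $Q$-almost all $x$. With $\kappa(x)=\int g^*\rho\,d\nu/(1-\pi)$, the first two equations read
\begin{equation}
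b(t)=\frac{\phi(t)-\int(g_{a,0,c}+\kappa)\rho\,dQ}{\int\rho\,dQ},\qquad
a(x)=-\frac{\int(Ug_{0,b,c})(1-\theta F)\rho\,d\nu}{J(x)}.
\label{extend}
\end{equation}
Both denominators are bounded below. These formulas extend $a$ and $b$ uniquely to all $x$ and $t$, and they give $\|b\|_V+\sup|a|\lesssim\|\phi\|_V+|\be|$. The bound on $u$ follows. \hfill$\square$

\pf{Auxiliary results}
We use three standard facts. First, for a continuous $g$ and a finite signed measure $G$, integration by parts gives
\begin{equation}
\Big\|\int_0^\cdot g\,dG\Big\|\le\|g\|_V\|G\|.
\label{parts}
\end{equation}
Second, conditionally on the covariates, for fixed weights $\omega_i$ and $y>0$,
\begin{equation}
P\Big[\Big\|\sum_i\omega_i\{\Delta_iI(Y_i\le\cdot)-H(\cdot,X_i)\}\Big\|>(4+y)\Big(\sum_i\omega_i^2\Big)^{1/2}\Big]\le e^{-2y^2}.
\label{emp}
\end{equation}
Indeed, symmetrization and Doob's inequality, applied after ordering the $Y_i$, bound the mean of the norm by $4(\sum\omega_i^2)^{1/2}$. The bounded differences inequality then gives (\ref{emp}).

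Third, divide $[0,1]$ into $k\lesssim n^{2/3}$ equal intervals, and on each use monomials of degree at most $\ell$, rescaled to that interval. By Bernstein's inequality and (A3), with probability tending to one all the Gram matrices, in both halves of the sample, have eigenvalues of order $n/k$. On this event each least squares coefficient is a weighted sum of the responses in its interval. The weights have absolute sum $\lesssim1$ and sum of squares $\lesssim k/n$. A regression function of smoothness $s$ is fitted with bias $\lesssim k^{-s}$.

\begin{lemma}
Assume (A1) and (A4). The eigenvalues of the Gram matrix of $(1,F_\gamma,\dot F_\gamma)$ in $L^2(\nu)$ are bounded below. For $\gamma,\gamma'\in\Gamma$, $A=\alpha+\beta'F_{\gamma'}-\beta F_\gamma$, and any bounded function $\psi\gtrsim1$,
\[
|\alpha|+|\beta'-\beta|+|\beta|\,|\gamma'-\gamma|\lesssim\Big\|\int_0^\cdot A\psi\,d\nu\Big\|.
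\]
The constants are uniform over $\mathcal P(0)$.
\end{lemma}

\pf{Proof of Lemma 2}
Choose a unit vector $\be$ with $\gamma'-\gamma=|\gamma'-\gamma|\be$, and put $\chi=\int_0^1\be^T\dot F_{\gamma+y(\gamma'-\gamma)}dy$. Then
\[
A=\alpha+(\beta'-\beta)F_{\gamma'}+\beta|\gamma'-\gamma|\chi.
\]
The function $\chi$ is a divided difference of $F_\gamma$, or a directional derivative if $\gamma'=\gamma$. By (A1) it is analytic and not identically zero, and it vanishes at $0$ and $\infty$. A linear relation among $1$, $F_{\gamma'}$, and $\chi$ on a set of positive Lebesgue measure extends to $(0,\infty)$. Evaluating it at $0$ and $\infty$ shows that it is trivial.

The triples $(\gamma,\gamma',\be)$ form a compact set, so the Gram matrix of these three functions is bounded below. The bound is uniform over $\mathcal P(0)$, since there $\nu\ge w_0\,dF$ on $[t_1,t_2]$ and $F$ ranges over a compact set in $\|\cdot\|_V$. The case $\gamma'=\gamma$ gives the first claim.

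Let $N$ be the left side of the second claim. Then $\|A\|_V\lesssim N$, and (\ref{parts}) gives $N^2\lesssim\int A^2\psi\,d\nu\lesssim N\|\int_0^\cdot A\psi\,d\nu\|$. \hfill$\square$

\begin{lemma}
Assume (A1)--(A4), and put $d(x)=m(x)-m(0)$. Then $\sup|\tilde d-d|=O_P(r_n)$ and
\[
\osc(m)\big(|\tilde\gamma-\gamma|+\sup|\tilde m-m|+\|\tilde\nu-\nu\|\big)=O_P(r_n).
\]
Both bounds are uniform over $\mathcal P(0)$.
\end{lemma}

\pf{Proof of Lemma 3}
The function $H(t,\cdot)$ is a smooth function of $m$, so it has smoothness $s$ uniformly in $t$. Applying (\ref{emp}) to each regression coefficient in step 1 gives
\[
\varepsilon_n=\sup_x\|\hat H(\cdot,x)-H(\cdot,x)\|=O_P\{k_0^{-s}+(k_0\log n/n)^{1/2}\}=O_P(r_n).
\]
By (\ref{parts}), replacing $\hat H$ by $H$ changes (\ref{pilot}) by $\lesssim\varepsilon_n$. By (\ref{key}), the resulting criterion vanishes at the true values. It is therefore $\lesssim\varepsilon_n$ at the minimizer of (\ref{pilot}).

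This criterion equals $\|\int_0^\cdot(e^{A_0}-e^{A_1})d\nu\|$, where $A_j=\log(\theta_j/\vartheta_j)+\vartheta_jF_{\gamma'}-\theta_jF_\gamma$, $\theta_0=\theta(0)$, and $\theta_1=\theta(x)$. We have $e^{A_0}-e^{A_1}=(A_0-A_1)\psi$ with $\psi\gtrsim1$, and
\[
A_0-A_1=(\tilde d-d)+\vartheta_0(1-e^{\tilde d})F_{\gamma'}-\theta_0(1-e^{d})F_\gamma.
\]
Lemma 2 now gives, at every grid point,
\[
|\tilde d-d|+|d|\,\big(|\vartheta_0-\theta_0|+|\gamma'-\gamma|\big)\lesssim\varepsilon_n.
\]
Between grid points $m$ varies by $O(n^{-1/2})$, which proves the first claim. At the selected grid point, $|d|\ge\osc(m)/2-O_P(r_n)$. Since the parameter sets are bounded, this gives the bounds for $\tilde\gamma$ and $\tilde m$.

Finally, $\tilde\nu$ is the empirical measure of recorded failures divided by the average of $\tilde\rho(\cdot,X_j)$. The reciprocal of this average is bounded in $\|\cdot\|_V$. Hence (\ref{parts}) and (\ref{emp}) give $\|\tilde\nu-\nu\|\lesssim|\tilde\gamma-\gamma|+\sup|\tilde m-m|+O_P(n^{-1/2})$. \hfill$\square$

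\pf{Proof of Theorem 2}
The sample splitting follows Schick (1986). Let $\mathcal F$ be generated by the first half and all the covariates. By Lemmas 2 and 3 and (\ref{parts}), the quadruple $(\tilde\gamma,\tilde m,\tilde\nu,\tilde Q)$ satisfies all the hypotheses of Lemma 1, for a fixed $\lambda$, with probability tending to one. Uniformly in $(t,x)$,
\begin{equation}
\rho=\tilde\rho\,\{1+(m-\tilde m)(1-\tilde\theta F_{\tilde\gamma})-\tilde\theta\dot F_{\tilde\gamma}^T(\gamma-\tilde\gamma)\}+O_P(r_n^2).
\label{taylor}
\end{equation}
Insert this in $E\{\Psi(\phi,\be)|\mathcal F\}=\iint\tilde u\rho\,d\nu\,d\tilde Q$. The leading term is $\int\phi\,d\nu$, because the first equation of (\ref{system}) holds for every $t$. In the two linear terms, (\ref{parts}) allows $\nu$ to be replaced by $\tilde\nu$ at a cost $O_P(r_n^2)$. The other two equations of (\ref{system}) then give
\begin{equation}
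E\{\Psi(\phi,\be)|\mathcal F\}=\int\phi\,d\nu+\be^T(\gamma-\tilde\gamma)+O_P(r_n^2),
\label{onestep}
\end{equation}
uniformly over $\mathcal F$-measurable $(\phi,\be)$ with $\|\phi\|_V+|\be|$ bounded.

Let $u_j=Ug_j^*$ solve (\ref{system}) for $(0,\be_j)$ at the true parameters. We show that $\sup|\tilde u_j-u_j|\to0$ in probability. By (\ref{extend}), $\tilde a$ is a function of $\tilde\theta(x)$, and it extends to a bounded function on $\Theta$ with bounded Lipschitz constant. The functions $\tilde b$ are bounded and equicontinuous on $[0,\infty]$, and $\tilde c$ is bounded. Consider any sequence along which $\tilde\gamma\to\gamma$, $\|\tilde\nu-\nu\|\to0$, and the law of $\tilde\theta$ under $\tilde Q$ converges weakly to that of $\theta(X)$. By the Arzel\`a--Ascoli theorem, $(\tilde a,\tilde b,\tilde c)$ is relatively compact for uniform convergence. Every limit point solves (\ref{system}) at the true parameters, so it is the unique solution. Since $\sup|\tilde\theta-\theta|\to0$ in probability, the claim follows.

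By (\ref{onestep}) and Chebyshev's inequality given $\mathcal F$, applied to each half,
\[
\hat\gamma_j-\gamma_j=\frac1n\sum_{i=1}^n\big[\Delta_iu_j(Y_i,X_i)-E\{\Delta_iu_j(Y_i,X_i)|X_i\}\big]+o_P(n^{-1/2}).
\]
The summand is the score (\ref{score}) of $g_j^*$, so the limiting covariance is $(\langle g_j^*,g_l^*\rangle)_{jl}$. By (\ref{riesz}), the $g_j^*$ are orthogonal to all $g_{a,b,0}$ and satisfy $\langle g_j^*,g_{0,0,c}\rangle=c_j$. They thus form the basis dual to the residuals of $g_{0,0,\be_1},\dots,g_{0,0,\be_q}$ after projection on $\{g_{a,b,0}\}$. Those residuals have Gram matrix $\mathcal I$, so the covariance is $\mathcal I^{-1}$.

The lower bound on $\mathcal I$ is (\ref{coercive}), since $\var\{\theta(X)\}$ and $\var\{m(X)\}$ have the same order. The upper bound follows on taking $a=0$ and $b=E\{\theta(X)\}c^T\dot F$.

For efficiency, use the paths $(\gamma+\epsilon c,\,m+\epsilon a,\,w(1-\epsilon b))$, $\epsilon\downarrow0$, with $a$ a polynomial and $b\ge0$ bounded. Keep the laws of $X$ and of $Y$ given $(X,\Delta=0)$ fixed. These paths are differentiable in quadratic mean, because $1-\pi\ge e^{-\theta}$. Their scores are those of $g_{a,b',c}$, where $b'+b$ is the score of the baseline family in the direction $c$. The scores form a convex cone whose closed linear span contains the scores of all the $g_{a,b,c}$. By (\ref{riesz}), the score of $g_j^*$ is therefore the efficient influence function. An estimator that is asymptotically linear in this function is regular and attains the convolution bound (van der Vaart (1998), Theorem 25.20 and Lemma 25.23). \hfill$\square$

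\pf{Proof of Theorem 3}
Regression on corrected pseudo-outcomes is a known device; see Kennedy (2023). Write $\Psi_i$ for the $\Psi$ term in $Z_i$. We have $\int\phi_i\{1-\tilde\theta(X_i)F_{\tilde\gamma}\}d\tilde\nu=1$ by the definition of $v$. Hence (\ref{taylor}), (\ref{parts}), and (\ref{onestep}) give, uniformly over $i$ in the second half,
\[
Z_i=m(X_i)+\big[\Delta_i\tilde v(Y_i,X_i)-E\{\Delta_i\tilde v(Y_i,X_i)|\mathcal F\}\big]-\{\Psi_i-E(\Psi_i|\mathcal F)\}+O_P(r_n^2).
\]
Write $\hat m(x)=\sum W_iZ_i$. The weights depend only on the covariates and vanish unless $|X_i-x|\lesssim h$. They satisfy
\[
\sum|W_i|=O_P(1),\qquad\max|W_i|=O_P\{(nh)^{-1}\},\qquad nh\sum W_i^2\to\frac{\int K^{*2}}{f_X(x)}\ \mbox{in probability}.
\]
Moreover, $\sum W_im(X_i)-m(x)$ equals the stated bias plus $o_P(h^{p+1})$ (Fan and Gijbels (1996), Section 3.2).

By linearity, the sum of $W_i\Psi_i$ over the second half is a single statistic $\Psi(\phi,\be)$. Its argument is $\mathcal F$-measurable with norm $O_P(1)$, so it differs from its conditional mean by $O_P(n^{-1/2})$. Since $\sup|\tilde v-v|\to0$ in probability, a conditional variance calculation allows $\tilde v$ to be replaced by $v$ at a cost $o_P\{(nh)^{-1/2}\}$. Treating the first half in the same way gives
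\[
\hat m(x)=\sum W_im(X_i)+\sum W_i\big[\Delta_iv(Y_i,X_i)-E\{\Delta_iv(Y_i,X_i)|X_i\}\big]+o_P\{(nh)^{-1/2}\}.
\]
Given the covariates, the bracketed terms are independent and bounded, with variances $1/J(X_i)$. The function $J$ is continuous, and Lindeberg's theorem completes the proof. \hfill$\square$

\pf{Proof of Theorem 4(a)}
By Lemma 3, $m$ is estimated up to an additive constant at rate $r_n$, whatever the value of $\delta$. It remains to estimate the constant. We use a noisy fit from the first half as an instrument in the second, as in Angrist and Krueger (1995). The role of its dimension $k$ is similar to that in Chao and Swanson (2005).

The loss is bounded, so by passing to subsequences we may assume $R_n\to0$. Let $\eta>0$ be a small constant, chosen below, and put $k=\lceil(\eta\delta)^{-1/s}\rceil$. Then $k=o(n^{2/3})$ and $\sqrt n\delta\to\infty$. All stochastic bounds below are uniform over $\mathcal P(\delta)$. Inequalities written with $\lesssim$ hold with probability tending to one, with constants that do not depend on $\eta$.

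If $\sup|\tilde d|>\eta$, use $\tilde m$. Outside an event of vanishing probability, this happens only if $\osc(m)\ge\eta/2$, and Lemma 3 then gives the rate $r_n$. If $\sup|\tilde d|\le\eta$, use the estimator constructed next. For its analysis we may likewise assume $\osc(m)\le3\eta$.

Write $[y]$ for the average of $y$ over the second half, and $\|y\|_2=[y^2]^{1/2}$. Put
\[
\mu=[m],\qquad z=m-\mu,\qquad\tilde z=\tilde d-[\tilde d],\qquad\sigma=\|z\|_2,\qquad\Lambda=e^\mu F.
\]
Then $\sup|\tilde z-z|=O_P(r_n)$. The ratio $[\{m-Em(X)\}^2]/\var\{m(X)\}$ has mean one and variance $\lesssim1/(n\delta^2)$, and $[m-Em(X)]^2/\var\{m(X)\}=O_P(1/n)$. Hence $\sigma\gtrsim\delta$.

\smallskip\noindent\emph{The instrument.}
Fix a member $F_*$ of the baseline family. Let $\hat\tau$ be the average of $F_*(Y_i)$ over the recorded failures of the first half. On that half, regress $\Delta_i\{\hat\tau-F_*(Y_i)\}$ on piecewise polynomials of degree $\ell$ with $k$ pieces. Let $\omega$ be the fitted function, centered so that $[\omega]=0$.

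Decompose the regressions of $\Delta_i$ and of $\Delta_iF_*(Y_i)$ into regression function, bias, and noise. Expanding the regression functions around $m=\mu$ gives
\[
\omega=\alpha z+\omega'+\xi,\qquad
\alpha=\int(\hat\tau-F_*)(1-\Lambda)\,dG_\mu,\qquad
\|\omega'\|_2\lesssim\eta\sigma+k^{-s}\lesssim\eta\sigma.
\]
Here $G_\mu(dt)=e^{\mu-\Lambda(t)}\nu(dt)$, and $\xi=\hat\tau\xi_1-\xi_2$ combines the two centered noise terms.

The number $\hat\tau$ differs from the $G_\mu$-mean of $F_*$ by $\lesssim\eta$. Up to an error $\lesssim\eta$, the coefficient $\alpha$ is therefore
\[
\frac1{2G_\mu(\infty)}\iint\{F_*(t)-F_*(t')\}\{\Lambda(t)-\Lambda(t')\}\,G_\mu(dt)G_\mu(dt').
\]
This is bounded below, because both functions are strictly increasing and $w\ge w_0$ on $[t_1,t_2]$. Thus $\alpha\asymp1$ for small $\eta$.

Given the covariates, the coefficient errors are independent across pieces and have variance $\lesssim k/n$. Each piece holds a fraction $\lesssim1/k$ of the second half. For $j=1,2$ and any $y$ determined by the covariates, the Cauchy--Schwarz inequality on each piece gives the conditional bounds
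\begin{equation}
E\|\xi_j\|_2^2\lesssim k/n,\qquad E\big([\xi_jy]^2\big)\lesssim\|y\|_2^2/n.
\label{noise}
\end{equation}
Since $\sigma/\sqrt n=o_P(\sigma^2)$, we obtain for small $\eta$
\begin{equation}
\beta=[\omega z]\asymp\sigma^2,\qquad\|\omega-\xi\|_2\lesssim\sigma,\qquad\|\omega\|_2=O_P\big(\sigma+\sqrt{k/n}\big).
\label{strength}
\end{equation}

\smallskip\noindent\emph{The estimating equation.}
Let $B(\lambda,z)=\exp\{z-\lambda(e^z-1)\}$, so that $\rho=e^{\mu-\Lambda}B(\Lambda,z)$. Write $B=1+z(1-\lambda)+B_2$. On the relevant compact set, $B_2$ and its first two $\lambda$-derivatives are $O(z^2)$, and $\partial_zB_2=O(|z|)$. For a centered $z$, define
\[
\Phi(\lambda,z)=\frac{[\omega B]}{[B]}-[\omega z](1-\lambda)
=\frac{[\omega B_2]-[\omega z](1-\lambda)[B_2]}{[B]}.
\]
The denominator $[B]=1+[B_2]$ is bounded below. Uniformly in $0\le\lambda\le\max\Theta$,
\begin{align}
|\Phi(\lambda,\tilde z)-\Phi(\lambda,z)|&=O_P\{\|\omega\|_2(\sigma+r_n)r_n\},\label{phi1}\\
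|\partial_\lambda\Phi(\lambda,z)|&\lesssim\eta\sigma^2.\label{phi2}
\end{align}
The first bound follows from the Cauchy--Schwarz inequality and $\partial_zB_2=O(|z|)$. For the second, let $y_\lambda$ be $B_2(\lambda,z)$ or $\partial_\lambda B_2(\lambda,z)$. Then $\|y_\lambda\|_2\lesssim\eta\sigma$, so (\ref{strength}) gives $|[(\omega-\xi)y_\lambda]|+|\beta[y_\lambda]|\lesssim\eta\sigma^2$. By (\ref{noise}),
\[
\sup_\lambda|[\xi y_\lambda]|\le|[\xi y_0]|+\int|[\xi\,\partial_\lambda y_\lambda]|\,d\lambda=O_P(\sigma/\sqrt n)=o_P(\sigma^2).
\]
This proves (\ref{phi2}).

Put $\hat D(t)=[\omega\Delta I(Y\le t)]$ and $\hat G(t)=[\Delta I(Y\le t)]$. Their means given $\mathcal F$ satisfy
\[
G(dt)=[\rho]\,\nu(dt),\qquad D(dt)=\{\beta(1-\Lambda)+\Phi(\Lambda,z)\}\,G(dt).
\]
Choose $(\beta',\mu',\gamma')$, with $|\beta'|\le|M|\,\|\omega\|_2$, $\mu'\in M$, and $\gamma'\in\Gamma$, to minimize
\[
\Big\|\hat D-\int_0^\cdot\{\beta'(1-\Lambda')+\Phi(\Lambda',\tilde z)\}\,d\hat G\Big\|,
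\qquad\Lambda'=e^{\mu'}F_{\gamma'}.
\]
The estimator of $m$ is $\mu'+\tilde z$.

\smallskip\noindent\emph{The error.}
The integrand has $\|\cdot\|_V$-norm $\lesssim\|\omega\|_2$. By (\ref{parts}), (\ref{emp}), (\ref{strength}), and (\ref{phi1}), replacing $(\hat D,\hat G,\tilde z)$ by $(D,G,z)$ changes the criterion uniformly by $O_P(\varepsilon)$, where
\[
\varepsilon=\big(\sigma+\sqrt{k/n}\big)(n^{-1/2}+\sigma r_n).
\]
The new criterion vanishes at the feasible point $(\beta,\mu,\gamma)$, so it is $O_P(\varepsilon)$ at the minimizer. Let $N=|\mu'-\mu|+|\gamma'-\gamma|$. Apply Lemma 2 to $A=\beta'(1-\Lambda')-\beta(1-\Lambda)$, and use (\ref{strength}) and (\ref{phi2}). This gives
\[
\sigma^2N\lesssim|\beta'-\beta|+|\beta'e^{\mu'}-\beta e^\mu|+\beta|\gamma'-\gamma|
\lesssim O_P(\varepsilon)+\eta\sigma^2N.
\]
For small $\eta$ the last term is absorbed, and therefore
\[
N=O_P\Big(\frac1{\sqrt n\,\delta}+\frac{\sqrt k}{n\delta^2}+r_n+\frac{r_n\sqrt{k/n}}\delta\Big).
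\]
If $\delta\ge r_n$, then $\sqrt{k/n}=O(\delta)$, and the fourth term is of at most the order of the third. If $\delta<r_n$, then $r_n\delta\le n^{-1/2}$ for large $n$, and the fourth term is at most the second. Since $k$ is of order $\delta^{-1/s}$, we conclude that $\sup|\mu'+\tilde z-m|=O_P(R_n)$. The cure rate is a Lipschitz function of $m$, which completes the proof. \hfill$\square$

\pf{Proof of Theorem 4(b)}
It suffices to prove the bound for the largest of the three terms in (\ref{rate}), truncated at one. Differences in $m$ and in the cure rate have the same order on $M$. Fix $\gamma$, and let $Y=0$ whenever $\Delta=0$. Let $\mu_0$ be the midpoint of $M$, and put $w_*=(1+w_0)/2$. Let $\varphi$ be smooth and supported in $(0,1)$, with $\int\varphi=0$ and $\int\varphi^2=1$.

\smallskip\noindent\emph{First term.}
Take $w=w_*$ and $m_0(x)=\mu_0+\eta_0x$ with $\eta_0$ small, and require $\delta_0<\sd\{m_0(X)\}$. For small $\eta$ and large $n$, the functions $m_0(x)+\eta r_n\varphi(k_0x-j)$, $0\le j<k_0$, are admissible. They are separated in supremum norm by a multiple of $\eta r_n$. Their Kullback--Leibler divergences from $m_0$, for the whole sample, are $\lesssim\eta^2nr_n^2/k_0\lesssim\eta^2\log k_0$. If these divergences are at most $(\log k_0)/10$, Theorem 2.5 of Tsybakov (2009) shows that, under some hypothesis, any estimator errs by half the separation with probability bounded away from zero.

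\smallskip\noindent\emph{A family for the other two terms.}
Put $G_0(dt)=w_*\exp\{\mu_0-e^{\mu_0}F(t)\}\,dF(t)$. For $\mu$ in a small fixed neighborhood of $\mu_0$, define $w_\mu\in[w_0,1]$ by $w_\mu\exp(\mu-e^\mu F)\,dF=dG_0$. Under $m=\mu+z$ and $w=w_\mu$,
\[
H(dt,x)=B\{e^\mu F(t),z(x)\}\,G_0(dt).
\]
When $z=0$, the law $P_0$ of $(\Delta,Y)$ does not depend on $\mu$. For a real $z$, let $l(\mu,z)$ be the log likelihood ratio of one observation relative to $P_0$. It is smooth, with derivatives bounded uniformly in the observation. It satisfies $l(\mu,0)=0$ and $E_0e^{l}=1$. Consequently $E_0l_z(\mu,0)=E_0l_{z\mu}(\mu,0)=0$, where subscripts denote derivatives. For $|z|\lesssim\delta$ it follows that
\begin{equation}
|l|+|l_\mu|\lesssim\delta,\qquad|E_0l|+|E_0l_\mu|\lesssim\delta^2,\qquad|E_0l_z|+|E_0l_{z\mu}|\lesssim\delta.
\label{lbounds}
\end{equation}

We shall choose a fixed or random function $z$ with $z(0)=0$, so that $m(0)=\mu$. Suppose the Fisher information for $\mu$ in the marginal law of the sample is at most $I_n$. The Hellinger distance between the laws at $\mu_0$ and $\mu_1$ is then at most $|\mu_1-\mu_0|\sqrt{I_n}/2$. Le Cam's two-point argument gives a lower bound of order $\min(1,I_n^{-1/2})$.

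\smallskip\noindent\emph{Second term.}
Take $z(x)=\delta x/\sd(X)$, which is admissible if $\delta_0$ is small. By (\ref{lbounds}), $I_n\lesssim n\delta^2$.

\smallskip\noindent\emph{Third term.}
This term exceeds the second only if $\delta<n^{-s/(2s+1)}$. It equals one at $\delta=n^{-2s/(4s+1)}$, and $\mathcal P(\delta)$ grows as $\delta$ decreases. We may therefore assume that $\delta$ lies between these two values. Following Ingster and Suslina (2003), take independent random signs $\epsilon_j$ and set
\[
z(x)=\frac{\delta}{(\min f_X)^{1/2}}\sum_{j=0}^{k-1}\epsilon_j\varphi(kx-j),\qquad k=\lfloor\eta\delta^{-1/s}\rfloor.
\]
Every realization has $\sd\{z(X)\}\ge\delta$, and $\mu+z$ satisfies (A2) for small $\eta$ and large $n$. Moreover, $k\le n$ and $n\delta^2/k\lesssim1$.

Given the covariates, the $k$ intervals are independent. Consider one containing $N$ subjects. Let $\mathcal L(\mu,y)=e^{S(\mu,y)}$ be its likelihood ratio relative to $P_0^N$ when $\delta\epsilon_j$ is replaced by $y\in[-\delta,\delta]$. The marginal likelihood ratio is $\bar{\mathcal L}=\{\mathcal L(\mu,\delta)+\mathcal L(\mu,-\delta)\}/2$. Since $\mathcal L(\mu,0)=1$, Taylor's formula gives
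\[
\bar{\mathcal L}_\mu=\frac12\int_{-\delta}^\delta(\delta-|y|)\,\mathcal L\,\{S_{yy\mu}+2S_yS_{y\mu}+S_\mu(S_{yy}+S_y^2)\}\,dy.
\]
Let $\|\cdot\|_{(j)}$ be the $L^j(P_0^N)$ norm. For each fixed $j$, (\ref{lbounds}) and moment bounds for sums of bounded independent variables give
\[
\|\mathcal L^{\pm1}\|_{(j)}\le e^{O(N\delta^2)},\qquad
\|S_y\|_{(j)}+\|S_{y\mu}\|_{(j)}+\delta^{-1}\|S_\mu\|_{(j)}\lesssim\sqrt N+N\delta.
\]
Also $|S_{yy}|+|S_{yy\mu}|\lesssim N$. H\"older's inequality and $\delta\sqrt N\le e^{N\delta^2}$ yield $\|\bar{\mathcal L}_\mu\|_{(4)}\lesssim N\delta^2e^{O(N\delta^2)}$. The information in this interval is thus
\[
E_0(\bar{\mathcal L}_\mu^2/\bar{\mathcal L})\le\|\bar{\mathcal L}_\mu\|_{(4)}^2\,\|1/\bar{\mathcal L}\|_{(2)}\lesssim N^2\delta^4e^{O(N\delta^2)}.
\]

The count $N$ is binomial with mean $\bar N\lesssim n/k$. For $a\ge0$,
\[
E(N^2e^{aN})\le(\bar Ne^a+\bar N^2e^{2a})\exp\{\bar N(e^a-1)\}.
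\]
With $a=O(\delta^2)$ this is $\lesssim(n/k)^2$. Summing over the intervals gives $I_n\lesssim n^2\delta^4/k\lesssim n^2\delta^{4+1/s}$, as required. \hfill$\square$

\end{document}
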